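\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}

\title{A Short Proof of the Closed Form for Gaussian Kullback--Leibler Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Zhang solved the quadratic unbalanced optimal transport problem between finite non-degenerate Gaussian measures, with two independent Kullback--Leibler (KL) marginal penalties and no coupling entropy. We give a short, self-contained proof of their full theorem. Up to a constant, the objective depends on the cost and the two reference densities only through one function, which for Gaussian data is a quadratic polynomial. Completing one square in this polynomial turns the problem, after an affine change of the target variable, into that of transporting a measure to itself. The argument uses no Gaussian reduction, no dual problem, and no formula for the Wasserstein distance or the KL divergence between Gaussians. It also gives the exact excess cost of every competing plan.
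\end{abstract}

\section{Introduction}

Gaussian measures are among the few inputs for which optimal transport can be solved in every dimension. For the quadratic cost, the optimal map is affine and the covariance part of the value is the squared Bures--Wasserstein distance; see Dowson and Landau \cite{dowson_landau}, Knott and Smith \cite{knott_smith}, Gelbrich \cite{gelbrich}, and Bhatia, Jain and Lim \cite{bhatia}.

Unbalanced optimal transport lets the marginals of a plan differ from the inputs, at a price measured by a divergence. Its general theory is developed in Chizat, Peyr\'e, Schmitzer and Vialard \cite{chizat} and Liero, Mielke and Savar\'e \cite{lms}. For Gaussian inputs and KL penalties, Janati, Muzellec, Peyr\'e and Cuturi \cite{janati_2020} solved the problem with an additional entropy term on the coupling. As reported in \cite{yz}, the value without that term appears, for equal penalties, in Janati's thesis \cite[Prop.~14]{janati_thesis}.

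The complete solution for two independent penalties is due to Yang and Zhang \cite[Theorem~2.1]{yz}. They separate the mass, pass to Gaussian marginals by Gelbrich's inequality and an entropy projection, and differentiate the Bures--Wasserstein distance to obtain a Riccati equation. They then certify the resulting candidate with quadratic dual potentials. Nakashima, Ganguly and Kashima \cite{ngk} independently used a Gaussian reduction to bring the equal-penalty problem to a finite-dimensional convex program. The later accounts \cite[Section~2]{yz_spectral} and \cite[Section~2]{yz_barycenter} also proceed through mass separation and Gaussian reduction.

We prove the theorem of \cite{yz} by rewriting the problem until its solution is evident. For Gaussian densities \(\alpha,\beta\) of arbitrary positive masses, the functional to be minimized is
\[
    \int\|x-y\|^2\dd\gamma(x,y)+\tau_0\KL(\gamma_0\mid\alpha)+\tau_1\KL(\gamma_1\mid\beta),
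\]
where \(\gamma\) is a finite non-negative measure with marginals \(\gamma_0,\gamma_1\). Up to an additive constant, the data enter only through
\[
    V(x,y)=\|x-y\|^2-\tau_0\log\alpha(x)-\tau_1\log\beta(y).
\]
We are therefore free to split \(V\) differently into a cost and two log-densities. After an affine change of \(y\), there is a splitting in which the two densities coincide and the cost is a square vanishing on the diagonal. For such data the unique optimal plan leaves all the mass in place.

The shortest earlier proof known to us is obtained from \cite{yz} by keeping only the Riccati equation, the positivity check and the dual certificate. The present proof simplifies that core in three ways. First, one expansion, \eqref{eq:square} below, replaces the separate computations of the positivity identity, the inverse target covariance, the two potentials and the dual slack. Second, the optimal mass requires no computation. In \cite{yz} the corresponding constant is checked using the Gaussian KL formula, the Bures formula and two trace identities. Here it is read off by integrating a pointwise identity, and the same integration proves that the affine coupling is Wasserstein-optimal. Third, an exact identity for the objective takes the place of weak duality and the analysis of its equality cases.

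The theorem and its formulas belong to Yang and Zhang, and Remark~\ref{rem:relation} matches our identities with theirs. Changing the reference measure in a relative entropy is a classical device, familiar from the Gibbs variational principle and Csisz\'ar's Pythagorean identity \cite{csiszar}. Proving optimality of a positive definite linear map by a square is the quadratic case of the criterion of Knott and Smith \cite{knott_smith}. No result from these papers is assumed in the proof.

\section{Closed-form result}

Let \(\cM_+(E)\) be the set of finite non-negative Borel measures on \(E\), and let \(|\rho|\) be the total mass of \(\rho\). For \(\rho,\eta\in\cM_+(\R^d)\), set
\begin{equation}\label{eq:KL}
    \KL(\rho\mid\eta)=\int(f\log f-f+1)\dd\eta
    \qquad\text{if }\rho=f\eta,
\end{equation}
with \(0\log0=0\), and \(\KL(\rho\mid\eta)=+\infty\) if \(\rho\not\ll\eta\). The integrand is non-negative and vanishes only at \(f=1\). Hence \(\KL(\rho\mid\eta)\ge0\), with equality exactly when \(\rho=\eta\). For probability measures \(p,q\), the quantity \(W_2^2(p,q)\) is the infimum of \(\int\|x-y\|^2\dd\pi\) over their couplings \(\pi\). An absolutely continuous measure and its Lebesgue density share the same symbol. For a symmetric matrix \(B\), we abbreviate
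\[
    B[z]=z^\top Bz,
\]
and we write \(B\succ0\) if \(B\) is positive definite.

Fix \(a,b,\tau_0,\tau_1>0\) and Gaussian laws \(\mu_i=\cN(m_i,\Sigma_i)\) on \(\R^d\) with \(\Sigma_i\succ0\), \(i=0,1\). With \(\alpha=a\mu_0\) and \(\beta=b\mu_1\), the problem is
\begin{equation}\label{eq:primal}
\begin{gathered}
    \mathsf U_{\tau_0,\tau_1}(\alpha,\beta)=\inf_{\gamma\in\cM_+(\R^d\times\R^d)}J(\gamma),\\
    J(\gamma)=\int\|x-y\|^2\dd\gamma+\tau_0\KL(\gamma_0\mid\alpha)+\tau_1\KL(\gamma_1\mid\beta).
\end{gathered}
\end{equation}
We keep the notation of \cite{yz}. Let
\[
    r_i=\frac2{\tau_i},\qquad A_i=\Sigma_i^{-1},\qquad C_i=A_i+r_iI,\qquad \kappa=r_1-r_0 .
\]
Using positive definite square roots, define the matrices
\begin{gather}
    S_*=\frac12\left[\kappa I+\left(\kappa^2I+4C_1^{1/2}C_0C_1^{1/2}\right)^{1/2}\right],
    \qquad L_*=C_1^{-1/2}S_*C_1^{-1/2},\label{eq:SL}\\
    P_*=(C_0-r_0L_*)^{-1}=\bigl(A_0+r_0(I-L_*)\bigr)^{-1},\qquad Q_*=L_*P_*L_*,\label{eq:PQ}
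\end{gather}
and the vectors
\begin{equation}\label{eq:means}
\begin{gathered}
    h_*=(I+r_0\Sigma_0+r_1\Sigma_1)^{-1}(m_0-m_1),\\
    u_*=m_0-r_0\Sigma_0h_*,\qquad v_*=m_1+r_1\Sigma_1h_*.
\end{gathered}
\end{equation}
Finally, let \(p_*=\cN(u_*,P_*)\), \(q_*=\cN(v_*,Q_*)\), \(T(x)=v_*+L_*(x-u_*)\), and
\begin{gather}
    \cA_*=W_2^2(p_*,q_*)+\tau_0\KL(p_*\mid\mu_0)+\tau_1\KL(q_*\mid\mu_1),\label{eq:A}\\
    M_*=a^{\tau_0/(\tau_0+\tau_1)}\,b^{\tau_1/(\tau_0+\tau_1)}
    \exp\left(-\frac{\cA_*}{\tau_0+\tau_1}\right).\label{eq:M}
\end{gather}

\begin{theorem}[Yang and Zhang \cite{yz}]\label{thm:main}
The inverse in \eqref{eq:PQ} exists, and \(P_*,Q_*\succ0\). The push-forward \(\pi_*=(\mathrm{Id},T)_\#p_*\), a degenerate Gaussian measure supported on the graph of \(T\), is the unique \(W_2\)-optimal coupling of \(p_*\) and \(q_*\). Problem \eqref{eq:primal} has exactly one minimizer, namely \(\gamma_*=M_*\pi_*\), and
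\begin{equation}\label{eq:value}
    \mathsf U_{\tau_0,\tau_1}(\alpha,\beta)=\tau_0a+\tau_1b-(\tau_0+\tau_1)M_*.
\end{equation}
\end{theorem}

\section{Proof of the main theorem}

\paragraph{Change of data.}
We first show that terms can be moved between the cost and the reference densities.

\begin{lemma}\label{lem:data}
Let \(c:\R^d\times\R^d\to[0,\infty)\) be Borel, and let \(\rho,\eta\in\cM_+(\R^d)\) have densities with values in \((0,\infty)\). For each \(\gamma\in\cM_+(\R^d\times\R^d)\), the quantity
\begin{equation}\label{eq:invariant}
    \int c\dd\gamma+\tau_0\bigl(\KL(\gamma_0\mid\rho)-|\rho|\bigr)+\tau_1\bigl(\KL(\gamma_1\mid\eta)-|\eta|\bigr)
\end{equation}
depends on \((c,\rho,\eta)\) only through \(V(x,y)=c(x,y)-\tau_0\log\rho(x)-\tau_1\log\eta(y)\).
\end{lemma}

\begin{proof}
If a marginal of \(\gamma\) has no Lebesgue density, then \eqref{eq:invariant} is \(+\infty\) for all such data. Otherwise, \eqref{eq:KL} with \(f=\gamma_0/\rho\) gives
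\[
    \KL(\gamma_0\mid\rho)-|\rho|=\int(f\log f-f)\dd\rho
    =\int\left(\log\frac{\gamma_0(x)}{\rho(x)}-1\right)\dd\gamma(x,y).
\]
The last integrand is finite \(\gamma\)-almost everywhere, and its negative part is integrable because \(f\log f-f\ge-1\). The same holds for the second marginal, and \(c\ge0\). We may therefore add the three integrands, and \eqref{eq:invariant} equals
\[
    \int\Bigl(V(x,y)+\tau_0\bigl(\log\gamma_0(x)-1\bigr)+\tau_1\bigl(\log\gamma_1(y)-1\bigr)\Bigr)\dd\gamma\in(-\infty,+\infty].\qedhere
\]
\end{proof}

\paragraph{Completing the square.}
For the data of \eqref{eq:primal},
\[
    V(x,y)=\|x-y\|^2+\frac1{r_0}A_0[x-m_0]+\frac1{r_1}A_1[y-m_1]+\text{const},
\]
a strictly convex quadratic polynomial. By \eqref{eq:means},
\[
    u_*-v_*=h_*,\qquad \frac1{r_0}A_0(u_*-m_0)=-h_*,\qquad \frac1{r_1}A_1(v_*-m_1)=h_*.
\]
Thus \(\nabla V(u_*,v_*)=0\), and \((u_*,v_*)\) is the unique minimum point of \(V\).

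The outer square root in \eqref{eq:SL} has eigenvalues larger than \(|\kappa|\), so \(S_*,L_*\succ0\). Squaring \(2S_*-\kappa I\) gives \(S_*^2-\kappa S_*=C_1^{1/2}C_0C_1^{1/2}\). Multiplying on the left and right by \(C_1^{-1/2}\), we get \(L_*C_1L_*-\kappa L_*=C_0\), that is,
\begin{equation}\label{eq:H}
    H:=C_0-r_0L_*=L_*C_1L_*-r_1L_*.
\end{equation}

Now use the coordinates \(x=u_*+X\), \(y=v_*+L_*Z\). The linear terms of \(V\) vanish, and \(-2X^\top L_*Z=L_*[X-Z]-L_*[X]-L_*[Z]\). Hence, by \eqref{eq:H},
\begin{equation}\label{eq:square}
\begin{aligned}
    V(x,y)-V(u_*,v_*)
    &=\frac1{r_0}C_0[X]-2X^\top L_*Z+\frac1{r_1}(L_*C_1L_*)[Z]\\
    &=L_*[X-Z]+\frac{\tau_0}2H[X]+\frac{\tau_1}2H[Z].
\end{aligned}
\end{equation}
Taking \(Z=X\ne0\) makes the left side positive, so \(H\succ0\). Therefore \(P_*=H^{-1}\succ0\) and \(Q_*=L_*P_*L_*\succ0\). Since \(T_\#p_*=q_*\), the Gaussian measure \(\pi_*\) is a coupling of \(p_*\) and \(q_*\).

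The first term in the last line of \eqref{eq:square} is
\[
    D(x,y):=L_*[X-Z]=L_*^{-1}[y-T(x)].
\]
It is non-negative and vanishes exactly on the graph of \(T\). So, for \(\gamma\in\cM_+(\R^d\times\R^d)\),
\begin{equation}\label{eq:graph}
    \int D\dd\gamma=0\quad\Longleftrightarrow\quad\gamma=(\mathrm{Id},T)_\#\gamma_0.
\end{equation}
The other two terms are \(-\tau_0\log p_*(x)\) and \(-\tau_1\log q_*(y)\) up to constants, because \(p_*(x)\propto e^{-H[X]/2}\) and \(q_*(y)\propto e^{-H[Z]/2}\). Thus \eqref{eq:square} says that, for some constant \(k\) and all \(x,y\),
\begin{equation}\label{eq:pointwise}
    \|x-y\|^2+\tau_0\log\frac{p_*(x)}{\mu_0(x)}+\tau_1\log\frac{q_*(y)}{\mu_1(y)}=D(x,y)+k.
\end{equation}

\paragraph{Identification of the constant.}
Integrate \eqref{eq:pointwise} against any coupling \(\pi\) of \(p_*\) and \(q_*\). Every term is a polynomial of degree at most two, hence integrable, and
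\[
    \int\|x-y\|^2\dd\pi+\tau_0\KL(p_*\mid\mu_0)+\tau_1\KL(q_*\mid\mu_1)=\int D\dd\pi+k.
\]
Minimize over \(\pi\). The infimum of the left side is \(\cA_*\) by definition. By \eqref{eq:graph}, the right side has minimum \(k\), attained only at \(\pi_*\). So \(\pi_*\) is the unique \(W_2\)-optimal coupling, and \(k=\cA_*\).

\paragraph{Optimality and uniqueness.}
It remains to apply the lemma to the new splitting of \(V\).

\begin{proposition}\label{prop:identity}
For every \(\gamma\in\cM_+(\R^d\times\R^d)\),
\begin{equation}\label{eq:identity}
\begin{aligned}
    J(\gamma)={}&\tau_0a+\tau_1b-(\tau_0+\tau_1)M_*\\
    &+\int D\dd\gamma+\tau_0\KL(\gamma_0\mid M_*p_*)+\tau_1\KL(\gamma_1\mid M_*q_*).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:M}, \(k=\cA_*=\tau_0\log(a/M_*)+\tau_1\log(b/M_*)\). Hence \eqref{eq:pointwise} reads
\begin{equation}\label{eq:two-splittings}
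\begin{aligned}
    &\|x-y\|^2-\tau_0\log\alpha(x)-\tau_1\log\beta(y)\\
    &\qquad=D(x,y)-\tau_0\log\bigl(M_*p_*(x)\bigr)-\tau_1\log\bigl(M_*q_*(y)\bigr).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:data}, the data \((\|x-y\|^2,\alpha,\beta)\) and \((D,M_*p_*,M_*q_*)\) give the same value of \eqref{eq:invariant}. This is \eqref{eq:identity}.
\end{proof}

The three terms in the second line of \eqref{eq:identity} are non-negative, and all vanish at \(\gamma=M_*\pi_*\). Conversely, if they vanish, then \(\gamma_0=M_*p_*\), and \eqref{eq:graph} gives \(\gamma=M_*\pi_*\). So \(M_*\pi_*\) is the unique minimizer and \eqref{eq:value} holds. This proves Theorem~\ref{thm:main}.\qed

\section{Consequences and numerical check}

Nothing in this section is needed for the proof above.

\begin{remark}\label{rem:relation}
The dual potentials of \cite[Proposition~3.2]{yz} are \(\phi=-\tau_0\log(M_*p_*/\alpha)\) and \(\psi=-\tau_1\log(M_*q_*/\beta)\). In these terms, \eqref{eq:two-splittings} is the slack identity \(\|x-y\|^2-\phi-\psi=D\) established there, an instance of the optimality conditions of \cite{lms}. The matrix identity used in \cite{yz} to prove \(P_*\succ0\) is equivalent to the case \(Z=X\) of \eqref{eq:square}. Both thus come from a single expansion.
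\end{remark}

\begin{remark}
In the variable \(z=T^{-1}(y)\), the cost \(D\) is \(L_*[x-z]\), and both reference measures in \eqref{eq:identity} are \(M_*p_*\). This is the problem of transporting a measure to itself announced in the introduction. Aiming for it also produces the formulas without knowing them in advance. Center \(V\) at its minimum point, which gives \eqref{eq:means}, and complete the square as in \eqref{eq:square} with an unknown \(L\succ0\). The two remaining quadratic forms have matrices \(C_0-r_0L\) and \(LC_1L-r_1L\). Requiring them to agree is the Riccati equation of \cite{yz}.
\end{remark}

\begin{corollary}\label{cor:stability}
If \(J(\gamma)\le\mathsf U_{\tau_0,\tau_1}(\alpha,\beta)+\delta\), and \(\ell\) is the largest eigenvalue of \(L_*\), then
\[
    \frac1\ell\int\|y-T(x)\|^2\dd\gamma+\tau_0\KL(\gamma_0\mid M_*p_*)+\tau_1\KL(\gamma_1\mid M_*q_*)\le\delta.
\]
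\end{corollary}

\begin{proof}
Combine \eqref{eq:value} and \eqref{eq:identity} with \(D(x,y)\ge\|y-T(x)\|^2/\ell\).
\end{proof}

\begin{remark}
Evaluate \eqref{eq:pointwise} at \((u_*,v_*)\), where \(D=0\). Since \(\|h_*\|^2+r_0\Sigma_0[h_*]+r_1\Sigma_1[h_*]=h_*^\top(m_0-m_1)\), this gives
\begin{equation}\label{eq:logdet}
    \cA_*=h_*^\top(m_0-m_1)+\frac{\tau_0}2\log\frac{\det\Sigma_0}{\det P_*}+\frac{\tau_1}2\log\frac{\det\Sigma_1}{\det Q_*}.
\end{equation}
This formula is obtained by a trace cancellation in the proof of \cite[Theorem~2.2]{yz_spectral}.
\end{remark}

As a check on signs and normalizations, take the one-dimensional example of \cite[Table~1]{yz}: \(m_0=0.2\), \(\Sigma_0=1.21\), \(m_1=1.3\), \(\Sigma_1=0.49\), \(\tau_0=1.4\), \(\tau_1=2.2\), \(a=1\), \(b=0.8\). Then \(L_*\approx0.7907\) and \(H\approx1.1255\), and \eqref{eq:logdet} gives
\[
    \cA_*\approx0.3812+0.2162-0.1380=0.4594.
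\]
The resulting mass \(0.7680\) and value \(0.3952\) agree with that table to the digits shown.

\section{Conclusion}

Up to an additive constant and an affine change of the target variable, Gaussian KL-unbalanced transport is a quadratic transport problem from one Gaussian measure to itself. Each formula of Yang and Zhang has one role in this reduction. The adjusted means locate the minimum of \(V\), the Riccati equation makes the two new reference measures agree, and the mass absorbs the remaining constant. Optimality, uniqueness and the value then follow from the non-negativity of a square and of relative entropy.

\end{document}
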